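# Metric Entropy and the Resolution of Kernel-based Sensitivity Analysis for (Excursion) Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based screening of set-valued models relies on a kernel $k_{set}$ built from the volume of the symmetric difference. This kernel is *characteristic*, so distinct laws have a positive Maximum Mean Discrepancy (MMD). In this paper, we determine how small this MMD can be, for a fixed bandwidth and an arbitrary totally bounded class of sets. Let $H$ be the metric entropy of the class, and let $\omega(\varepsilon)$ be the smallest MMD between two laws on the class at Wasserstein distance at least $\varepsilon$. We prove that $\log(1/\omega(\varepsilon))$ is at most $1+H(c\varepsilon)$, for an absolute constant $c$, up to factors polylogarithmic in $1/\varepsilon$ and $H(c\varepsilon)$. Every bounded kernel loses an amount of order $H(\varepsilon)$. On this logarithmic scale, $k_{set}$ is therefore nearly optimal on all classes at once.

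The main step shows that the two laws can be told apart from about $H(c\varepsilon)$ random points per set, whereas the standard reconstruction of a set uses $H(c\varepsilon)/\varepsilon$ points. We deduce upper and lower bounds on the cost of *screening* an input, which match in the same logarithmic sense. Finally, we study three test cases. We obtain the exact order of $\log(1/\omega)$ for the worst Lipschitz simulators and for convex sets, and its order up to logarithms for sets of bounded perimeter.

## 1 Introduction

Many numerical models return a set, such as the feasible region of a design problem or the zone where a pollutant exceeds a threshold. Sensitivity analysis (SA) asks which uncertain inputs have an effect on this set. Fellmann et al. (2023) address the question with the Hilbert-Schmidt Independence Criterion (HSIC) of Gretton et al. (2005), in the ANOVA form of Da Veiga (2021). They equip the output with a kernel $k_{set}$ and prove that it is characteristic. An input whose HSIC is exactly zero is then independent of the output. Chamanian et al. (2026) apply the method to finite element models, assuming that the sets have bounded perimeter.

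In practice, an input is discarded because its index is small, and the characteristic property says nothing about small values. Two questions arise:

- *guarantee*: how small must a discrepancy be to ensure that two random sets can be coupled so that they nearly coincide?
- *optimality*: would another kernel, tuned to the sets at hand, give a much better guarantee?

Several lines of work are related to these questions. The kernel $k_{set}$ is the restriction to indicator functions of the Gaussian kernel of $L^2$. That kernel is characteristic by Wynne and Duncan (2022) and Ziegel et al. (2024), whose results are qualitative. In Euclidean spaces, Vayer and Gribonval (2023) bound Wasserstein distances by powers of the MMD for regular densities, and Pegoraro (2026) finds sharp inverse bounds for families of Fourier kernels.

The closest results come from learning theory. A law on $N$ binary strings is determined by its marginals of order $O(\log N)$ (Wigderson and Yehudayoff, 2016), and so is a mixture of $N$ subcubes (Chen and Moitra, 2019). Yang et al. (2013, 2018) show, with rates, that a prior on a class of Vapnik-Chervonenkis dimension $v$ can be identified from $v$ labels per draw. These arguments use an exact algebraic or combinatorial structure. A totally bounded class is only close to a finite one, and its members may differ from their approximations in arbitrary ways. Such clustered laws are learned by Chakraborty et al. (2023), who read enough coordinates of each string to estimate its distance to the others. To our knowledge, no bound matching the metric entropy was known for $k_{set}$ on general classes. Proving one is the purpose of this paper.

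We first define in Section 2 the modulus of a kernel on a class of sets, and give a limit that no bounded kernel can pass. Section 3 contains the main theorem, which shows that $k_{set}$ nearly reaches this limit, and its consequences for screening. Three test cases are treated in Section 4. All proofs are in the appendix.

## 2 A quantitative characteristic property

### 2.1 Random sets, MMD and Wasserstein distance

Let $\mathcal X\subset\mathbb R^d$ be compact with positive volume, and let $\lambda$ be the Lebesgue measure on $\mathcal X$, normalized to have mass one. For measurable sets, put $\delta(\gamma,\gamma')=\lambda(\gamma\Delta\gamma')$. Identifying sets at distance zero gives a Polish space $\mathscr L^*(\mathcal X)$. The kernel of Fellmann et al. (2023) is

$$k_{set}(\gamma,\gamma')=e^{-\tau\delta(\gamma,\gamma')},$$

where $\tau=\operatorname{vol}(\mathcal X)/(2\sigma^2)$ in their notation. We keep $\tau>0$ fixed, and $C_\tau$ denotes constants that depend only on $\tau$. For two laws $P,Q$ on $\mathscr L^*(\mathcal X)$ and $f=P-Q$, let

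$$\operatorname{MMD}_k(P,Q)^2=\iint k\,df\,df,\qquad W(P,Q)=\inf_{\Gamma\sim P,\ \Gamma'\sim Q}\mathbb E\,\delta(\Gamma,\Gamma').$$

The Wasserstein distance $W$ is the mean volume on which the two random sets differ under the best coupling.

A *class* $\mathcal C$ is a nonempty family of measurable subsets of $\mathcal X$. A *law on* $\mathcal C$ is a probability measure on its closure in $\mathscr L^*(\mathcal X)$.

**Definition 2.1 (Modulus).** The modulus of a kernel $k$ on $\mathcal C$ is

$$\omega_k(\varepsilon)=\inf\{\operatorname{MMD}_k(P,Q):\ P,Q\text{ laws on }\mathcal C,\ W(P,Q)\ge\varepsilon\},$$

with $\inf\emptyset=+\infty$. We omit the subscript when $k=k_{set}$.

For laws on $\mathcal C$, an MMD below $\omega(\varepsilon)$ thus certifies that $W<\varepsilon$, and no larger threshold does.

### 2.2 A limit for all bounded kernels

An *$\eta$-net* of $\mathcal C$ is a family of measurable sets such that each member of $\mathcal C$ is within distance $\eta$ of one of them. The *metric entropy* $H(\eta)$ is the logarithm of the smallest size of an $\eta$-net. The class is *totally bounded* if $H(\eta)<\infty$ for all $\eta>0$. A standard argument with random signs gives the following bound.

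**Proposition 2.1.** Let $k$ be a measurable kernel with $k(\gamma,\gamma)\le1$ for all $\gamma$. If $H(\varepsilon)>0$, then $\omega_k(\varepsilon)\le4e^{-H(\varepsilon)/2}$.

In particular, no bounded kernel has a positive modulus at all scales unless the class is totally bounded.

## 3 Resolution of the kernel between sets

### 3.1 Main result

For a signed measure $f$ on sets, points $x=(x_1,\dots,x_n)$ and $y\in\{0,1\}^n$, let

$$f_x(y)=f\{\gamma:\ \mathbb 1_\gamma(x_i)=y_i\text{ for all }i\},\qquad T_n(f)=\int\sum_y|f_x(y)|\,d\lambda^n(x).$$

The function $x\mapsto f_x(y)$ is well defined in $L^1(\lambda^n)$. The number $T_n(P-Q)$ is twice the total variation distance between the observations obtained by querying one random set at $n$ uniform points.

**Theorem 3.1.** There is an absolute constant $c\in(0,1)$ with the following property. Let $\mathcal C$ be totally bounded, let $0<\varepsilon\le1$, and put

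$$\eta=c\varepsilon,\qquad \Lambda=\Lambda(\varepsilon)=\Big(H(\eta)+\log\frac1\eta\Big)\log^{10}\frac1\eta .$$

If $P,Q$ are laws on $\mathcal C$ with $W(P,Q)\ge\varepsilon$, then:

- i. $T_n(P-Q)\ge\frac12e^{-6\Lambda}$ for every $n\ge30\Lambda$;
- ii. $\operatorname{MMD}(P,Q)\ge\exp(-C_\tau\Lambda\log\Lambda)$.

When $H(\varepsilon)>0$, Proposition 2.1 and Theorem 3.1 give

$$\tfrac12H(\varepsilon)-\log4\ \le\ \log\frac1{\omega(\varepsilon)}\ \le\ C_\tau\Lambda\log\Lambda .$$

For example, if $H(\varepsilon)=\varepsilon^{-\alpha+o(1)}$ with $\alpha>0$, then $\log(1/\omega(\varepsilon))=\varepsilon^{-\alpha+o(1)}$, and no bounded kernel has a smaller exponent. No regularity of the sets or of the laws is assumed, and the constants do not depend on $d$. The proof gives a very small $c$, so the theorem should be read as a statement on orders of magnitude.

The theorem does not extend to the Gaussian kernel on all of $L^2$. Consider the constant functions $B/J$, where $B$ is binomial with parameters $(J,1/2)$, conditioned to be even or odd. The two supports are $1/J$ apart. The difference of the laws has Fourier transform $2((1-e^{i\xi/J})/2)^J$. Averaging its squared modulus over $\xi\sim\mathcal N(0,2\tau)$ gives $\operatorname{MMD}^2\le4(\tau/J)^J$. Here $\log(1/\operatorname{MMD})$ is at least of order $J\log J$, although the entropy is only $O(\log J)$.

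The proof of Theorem 3.1 has three steps.

- About $H(\eta)/\varepsilon$ points reconstruct each set, so they distinguish the laws. This alone gives a bound on $\log(1/\omega)$ that is too large by a factor $1/\varepsilon$.
- We expand the information carried by these points along the mistakes of an online learner. Long runs of mistakes are rare, which allows a comparison with a sparser sample.
- A single comparison requires a net much finer than $\varepsilon$. We avoid this by applying it inside small balls, and by iterating over $O(\log\log(1/\eta))$ scales.

The theorem also covers maps with values in $[0,1]$, since the distance $\delta$ between the hypographs of $F$ and $G$ is $\|F-G\|_{L^1}$. It therefore holds for the Laplace kernel $e^{-\tau\|F-G\|_{L^1}}$ on any totally bounded family of such maps.

### 3.2 Classes with brackets

A stronger assumption removes most of the logarithms. An *$\eta$-bracket* is a pair of measurable sets $\zeta^-\subset\zeta^+$ with $\lambda(\zeta^+\setminus\zeta^-)\le\eta$. Let $H_{[\,]}(\eta)$ be the logarithm of the smallest number of $\eta$-brackets such that each $\gamma\in\mathcal C$ satisfies $\zeta^-\subset\gamma\subset\zeta^+$ for one of them.

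**Proposition 3.1.** Let $0<\varepsilon\le1$, $\eta=\varepsilon/48$ and $h=H_{[\,]}(\eta)+\log(1/\eta)$. If $h<\infty$, then

$$\log(1/\omega(\varepsilon))\le C_\tau\,h\log(h/\eta).$$

### 3.3 Consequences for screening

Let $U$ be an input, uniform on $[0,1]$, and let the output $\Gamma$ have a law on $\mathcal C$. We measure the effect of $U$ without any kernel by

$$\mathcal I(U,\Gamma)=\sup_{t,\phi}\big|\operatorname{Cov}(\mathbb 1_{U\le t},\phi(\Gamma))\big|,$$

where $t\in[0,1]$ and $\phi$ is $1$-Lipschitz for $\delta$. Examples of $\phi$ are the volume inside a window and the distance to a target set. The effect vanishes exactly when $U$ and $\Gamma$ are independent.

On the input we use the Sobolev kernel of order one,

$$K_{Sob}(u,u')=1+\int_0^1(\mathbb 1_{u\le t}-t)(\mathbb 1_{u'\le t}-t)\,dt .$$

Then $\operatorname{HSIC}(U,\Gamma)=\mathbb E[(K_{Sob}(U,U')-1)k_{set}(\Gamma,\Gamma')]$, where $(U',\Gamma')$ is an independent copy. Fellmann et al. (2023) estimate it from $n$ outputs queried at $m$ common points, that is, from $nm$ evaluations. By their Proposition 3.4, the quadratic risk is at most $C_\tau(1/n+1/m)$.

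We say that a test *detects effects of size $\varepsilon$* if it separates independence from $\mathcal I\ge\varepsilon$ with both error probabilities at most $0.05$, for all such pairs $(U,\Gamma)$.

**Theorem 3.2.** Let $\mathcal C$ be totally bounded, $0<\varepsilon\le1$ and $\Lambda=\Lambda(\varepsilon/2)$.

- i. If $\mathcal I(U,\Gamma)\ge\varepsilon$, then $\operatorname{HSIC}(U,\Gamma)\ge\frac\varepsilon2\,\omega(\varepsilon/2)^2\ge\exp(-C_\tau\Lambda\log\Lambda)$.
- ii. The estimator above, with a threshold depending on $\Lambda$ and $\tau$, detects effects of size $\varepsilon$ with at most $\exp(C_\tau\Lambda\log\Lambda)$ evaluations.
- iii. If $H(4\varepsilon)>0$, every test based on $n$ independent copies of $(U,\Gamma)$ that detects effects of size $\varepsilon$ has $n\ge\frac12e^{H(4\varepsilon)/2}$, even if it observes the sets exactly.

## 4 Test cases

### 4.1 Excursion sets of a smooth simulator

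Let $\mathcal C$ consist of the sets $\Gamma(u)=\{x:g(x,u)\le0\}$ for $u\in[0,1]^p$. The map $u\mapsto\Gamma(u)$ is Lipschitz if, for instance, $g$ is uniformly Lipschitz in $u$ and $\lambda(|g(\cdot,u)|\le t)=O(t)$ uniformly in $u$.

**Proposition 4.1.**

- i. If $u\mapsto\Gamma(u)$ is Lipschitz, then $\log(1/\omega(\varepsilon))\le C_\tau\,p\log^2(1/\varepsilon)$ for all small $\varepsilon$.
- ii. For all integers $p,s\ge1$, there is a function $g$ of class $C^s$ on $[0,1]^2\times[0,1]^p$ for which $u\mapsto\Gamma(u)$ is Lipschitz and $\log(1/\omega(\varepsilon))\ge\frac p{6s+9}\log^2(1/\varepsilon)$ for all small $\varepsilon$.
- iii. For every $p\ge1$, there is a function $g$ of class $C^\infty$ for which $u\mapsto\Gamma(u)$ is Lipschitz and no inequality $W\le C\operatorname{MMD}^\beta$ with $\beta>0$ holds for all laws on $\mathcal C$.

In the worst case, the modulus of a Lipschitz simulator is thus quasi-polynomial, and its logarithm is proportional to the number of inputs.

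### 4.2 Convex feasible sets

**Proposition 4.2.** Let $\mathcal X$ be the unit ball of $\mathbb R^d$, $d\ge2$, and let $\mathcal C$ be the class of its closed convex subsets. As $\varepsilon\to0$, with constants depending on $d$ and $\tau$,

$$\log(1/\omega(\varepsilon))\asymp\varepsilon^{-(d-1)/2}\log(1/\varepsilon).$$

Here $H(\varepsilon)\asymp\varepsilon^{-(d-1)/2}$ (Bronshtein, 1976), so at least one logarithm is necessary in Theorem 3.1 ii. The laws built in the proof also satisfy $T_n(P-Q)=0$ for all $n$ below a constant multiple of $H(\varepsilon)$. The number of points in Theorem 3.1 i is therefore optimal on this class, up to logarithms.

### 4.3 Sets of bounded perimeter

This is the class used by Chamanian et al. (2026). Proposition 3.1 does not apply to it, because a finite union of tiny balls can escape any finite family of narrow brackets. The upper bound below relies on Theorem 3.1.

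**Proposition 4.3.** Let $\mathcal X=[0,1]^d$, $d\ge2$, and let $\mathcal C$ be the class of sets whose perimeter in $(0,1)^d$ is at most $K>0$. As $\varepsilon\to0$, with constants depending on $d$, $K$ and $\tau$,

$$\varepsilon^{-(d-1)}\log(1/\varepsilon)\ \lesssim\ \log(1/\omega(\varepsilon))\ \lesssim\ \varepsilon^{-(d-1)}\log^{12}(1/\varepsilon).$$

## 5 Conclusion

In this paper, we make the characteristic property of $k_{set}$ quantitative. On every totally bounded class, $\log(1/\omega)$ is given by the metric entropy, up to logarithmic factors and a constant change of scale. In the same sense, no bounded kernel does better, and HSIC screening is nearly optimal among tests based on independent input-output pairs.

Some questions remain. The power of the logarithm in Theorem 3.1 has not been optimized, and we do not know whether Proposition 3.1 holds with $H$ in place of $H_{[\,]}$. Logarithms in an exponent matter for finite budgets, so other kernels can still be useful in practice. Bandwidths chosen from the data are not covered.

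## References

Ambrosio, L., N. Fusco and D. Pallara (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal* 17.

Chakraborty, S., E. Fischer, A. Ghosh, G. Mishra and S. Sen (2023). Testing of index-invariant properties in the huge object model. *COLT*. arXiv:2207.12514.

Chamanian, F., C. Piazzola and E. Ullmann (2026). Global sensitivity analysis of spatial sets: finite-element-based estimation and the role of observation windows. arXiv:2609.12178.

Chen, S. and A. Moitra (2019). Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*. arXiv:1803.06521.

Da Veiga, S. (2021). Kernel-based ANOVA decomposition and Shapley effects: application to global sensitivity analysis. hal-03108628.

Fellmann, N., C. Blanchet-Scalliet, C. Helbert, A. Spagnol and D. Sinoquet (2023). Kernel-based sensitivity analysis for (excursion) sets. arXiv:2305.09268.

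Gretton, A., O. Bousquet, A. Smola and B. Schölkopf (2005). Measuring statistical dependence with Hilbert-Schmidt norms. *ALT*.

Littlestone, N. and M. K. Warmuth (1994). The weighted majority algorithm. *Information and Computation* 108.

Pegoraro, M. (2026). Kernel mean embeddings: universal Fourier families with sharp inverse bounds. arXiv:2612.02715.

Rahimi, A. and B. Recht (2007). Random features for large-scale kernel machines. *NIPS*.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Vayer, T. and R. Gribonval (2023). Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR* 24.

Wigderson, A. and A. Yehudayoff (2016). Population recovery and partial identification. *Machine Learning* 102.

Wynne, G. and A. B. Duncan (2022). A kernel two-sample test for functional data. *JMLR* 23.

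Yang, L., S. Hanneke and J. Carbonell (2013). A theory of transfer learning with applications to active learning. *Machine Learning* 90.

Yang, L., S. Hanneke and J. Carbonell (2018). Bounds on the minimax rate for estimating a prior over a VC class from independent learning tasks. *Theoretical Computer Science* 716.

Ziegel, J., D. Ginsbourger and L. Dümbgen (2024). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. *Bernoulli* 30.

## 6 Appendix: Proofs

### 6.1 Preliminary lemmas

By coupling, $\operatorname{MMD}(P,P')^2\le2\tau W(P,P')$ and $T_n(P-P')\le2nW(P,P')$. Laws supported on finitely many members of $\mathcal C$ are dense for $W$. To prove lower bounds on the MMD or on $T_n$, we may therefore assume that $P$ and $Q$ are such laws, provided we weaken $W\ge\varepsilon$ to

$$W(P,Q)\ge3\varepsilon/4.\tag{1}$$

These proofs then involve only finitely many sets, so there is no issue of measurability. We write $f=P-Q$.

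Let $\mu$ be a finitely supported signed measure on sets. Put $\|\mu\|=\sum_\gamma|\mu(\gamma)|$ and $\|\mu_x\|=\sum_y|\mu_x(y)|$. The *trace* of $\gamma$ on $x$ is $(\mathbb 1_\gamma(x_i))_i$, and the sets with a given trace form a *cell* of $x$.

A *sample of rate $\nu$* is a sequence $X=(X_1,\dots,X_N)$ of independent points of law $\lambda$, where $N$ is an independent Poisson variable of mean $\nu$. Define

$$D_\nu(\mu)=\mathbb E\|\mu_X\|.$$

This is a seminorm, bounded by $\|\mu\|$. Adding points refines the cells, so $D_\nu$ is nondecreasing in $\nu$ and $T_n$ is nondecreasing in $n$.

The first lemma views $k_{set}$ as a random partition kernel, as in the random binning of Rahimi and Recht (2007).

**Lemma 6.1.** For all $n$,

$$\operatorname{MMD}(P,Q)^2\ge e^{-\tau}\frac{(\tau/2)^n}{n!}\,T_n(f)^2.\tag{2}$$

Moreover, suppose that $\nu\ge1$, $L\ge e\nu$ and $D_\nu(f)\ge e^{-L}$. Then $T_n(f)\ge e^{-L}/2$ for all $n\ge5L$, and

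$$\log\frac1{\operatorname{MMD}(P,Q)}\le C_\tau\frac{L\log L}{\log(L/\nu)}.$$

*Proof.* Two sets have the same trace on a sample of rate $\tau$ with probability $k_{set}(\gamma,\gamma')$. Hence $\operatorname{MMD}^2=\mathbb E\sum_yf_X(y)^2$ at this rate. Keeping only the event $N=n$ and applying the Cauchy-Schwarz inequality gives (2).

Now put $s=L/\nu\in[e,L]$ and $n=\lceil4L/\log s\rceil$, so that $n\le5L/\log s\le5L$. At rate $\nu$,

$$\mathbb P(N>n)\le s^{-n}e^{\nu(s-1)}\le e^{-3L}.$$

Thus $T_n(f)\ge D_\nu(f)-2e^{-3L}\ge e^{-L}/2$. By (2),

$$\log(1/\operatorname{MMD})\le L+\log2+\frac\tau2+\frac n2\log\frac{2n}\tau,$$

which gives the last claim. ∎

From here to the end of Section 6.2, $\mathcal N$ is an $\eta$-net of $\mathcal C$ with at most $e^h$ elements, where $h\ge1$. Given a sample $X$ and a trace $y$, let $\hat\zeta(X,y)$ be an element of $\mathcal N$ with the fewest disagreements with $y$. Ties are broken by a fixed order.

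**Lemma 6.2.** Let $\gamma\in\mathcal C$, and let $\hat\zeta$ be computed from its trace on a sample of rate $\nu$. For $\rho\ge4\eta$,

$$\mathbb P(\delta(\gamma,\hat\zeta)>\rho)\le e^{h-\nu\rho/4}.\tag{3}$$

Consequently,

$$W(P,Q)\le8\eta+16h/\nu+\tfrac12D_\nu(f).\tag{4}$$

*Proof.* Choose $\zeta^*\in\mathcal N$ within $\eta$ of $\gamma$. Let $\operatorname{err}(\zeta)$ be the number of sample points in $\gamma\Delta\zeta$. For $a,b\in\{0,1\}$ we have $2^{a-b}\le1+a-b/2$. If $\delta(\gamma,\zeta)>\rho$, it follows that

$$\mathbb P(\hat\zeta=\zeta)\le\mathbb E\,2^{\operatorname{err}(\zeta^*)-\operatorname{err}(\zeta)}\le e^{\nu(\eta-\rho/2)}\le e^{-\nu\rho/4}.$$

A union bound gives (3). Integrating (3) above $4\eta+4h/\nu$ gives $\mathbb E\,\delta(\gamma,\hat\zeta)\le4\eta+8h/\nu$.

Let $\hat P,\hat Q$ be the laws of $\hat\zeta$ under $P,Q$. Then $W(P,\hat P)$ and $W(Q,\hat Q)$ are at most $4\eta+8h/\nu$. Since $\delta\le1$, we also have $W(\hat P,\hat Q)\le\frac12\|\hat P-\hat Q\|\le\frac12D_\nu(f)$. The triangle inequality gives (4). ∎

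A *learner* is a map $\ell$ from finite sequences of points to sets. We think of $\ell(z_1,\dots,z_t)$ as the guess made after mistakes at $z_1,\dots,z_t$. The sets on which the learner errs at every point of $z=(z_1,\dots,z_t)$ form the family

$$E(z)=\{\gamma:\ z_s\in\gamma\,\Delta\,\ell(z_1,\dots,z_{s-1})\text{ for }s=1,\dots,t\}.$$

This family is a cell of $z$, and $E(\emptyset)$ contains all sets. For $I\subset\{1,\dots,n\}$, let $x_I$ be the corresponding subsequence of $x$, in increasing order of indices.

**Lemma 6.3 (Expansion along mistakes).** For every learner, every $\mu$ and every $x=(x_1,\dots,x_n)$,

$$\|\mu_x\|\le\sum_{I\subset\{1,\dots,n\}}2^{|I|}\,|\mu(E(x_I))|.$$

*Proof.* We use induction on $n$. There is equality for $n=0$. For $n\ge1$, let $\mu'$ be the restriction of $\mu$ to $E(x_1)$, and let $x'=(x_2,\dots,x_n)$. Then

$$\|\mu_x\|=\|\mu'_{x'}\|+\|(\mu-\mu')_{x'}\|\le\|\mu_{x'}\|+2\|\mu'_{x'}\|.$$

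Apply the induction hypothesis to $\mu$ with the learner $\ell$, and to $\mu'$ with the learner $\ell(x_1,\cdot)$. This gives the terms with $1\notin I$ and those with $1\in I$, respectively. ∎

### 6.2 Proof of Theorem 3.1

We first compare two sampling rates inside a ball.

**Lemma 6.4.** Let $R\ge1$ and $\rho=R\eta$. Suppose that $\mu$ is supported on members of $\mathcal C$ within distance $\rho$ of a set $\gamma_0$. Then

$$D_{hR^{1/5}/(2\rho)}(\mu)\le e^{7h}R^h\,\|\mu\|^{3/4}\,D_{h/\rho}(\mu)^{1/4}.$$

*Proof.* We may assume $\mu\ne0$. We use the weighted majority learner of Littlestone and Warmuth (1994). Its experts are the elements of $\mathcal N$ within $2\rho$ of $\gamma_0$, each with initial weight one. The guess $\ell(z)$ is the set of points contained in experts carrying at least half of the current weight. When a point is appended to $z$, we halve the weights of the experts that agree with $\ell(z)$ at that point.

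At every point, the experts that agree with $\ell(z)$ carry at least half of the weight. This has two consequences.

- After $t$ points, the total weight is at most $e^h(3/4)^t$.
- On $\ell(z)\Delta\gamma_0$, at least half of the weight disagrees with $\gamma_0$. Markov's inequality gives $\delta(\ell(z),\gamma_0)\le4\rho$.

For every $\gamma$ in the support of $\mu$ and every $z$, we therefore have

$$\delta(\gamma,\ell(z))\le5\rho.\tag{5}$$

Put $a_t=\int|\mu(E(z))|\,d\lambda^t(z)$. For a sample $X$ of rate $\nu$, we have $\mathbb E\binom Nt=\nu^t/t!$, so

$$G(\nu):=\sum_{t\ge0}a_t\frac{\nu^t}{t!}=\mathbb E\sum_I|\mu(E(X_I))|.$$

Lemma 6.3 gives $D_\nu(\mu)\le G(2\nu)$. We bound $G$ at a high rate and at a low rate, and then interpolate.

*High rate.* Fix $\gamma$ in the support of $\mu$, and choose $\zeta^*\in\mathcal N$ within $\eta$ of $\gamma$. Since $\eta\le\rho$, the set $\zeta^*$ is an expert. If $\gamma\in E(z_1,\dots,z_t)$, the weight of $\zeta^*$ is $2^{-M}$, where $M=\#\{s:z_s\in\gamma\Delta\zeta^*\}$. Hence $1\le2^Me^h(3/4)^t$.

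We raise this inequality to the power $\log_2R$. Since $\log_2e\le2$ and $\log_2(4/3)\ge2/5$, we obtain

$$\mathbb 1\{\gamma\in E(z)\}\le R^{2h-2t/5}\prod_{s=1}^t\mathbb 1\{z_s\in\gamma\Delta\ell(z_1,\dots,z_{s-1})\}\,R^{\mathbb 1\{z_s\in\gamma\Delta\zeta^*\}}.$$

By (5), the integral of the $s$-th factor over $z_s$ is at most $5\rho+R\eta=6\rho$, whatever the earlier points. Integrating from $z_t$ down to $z_1$ and summing over $\gamma$ gives $a_t\le\|\mu\|R^{2h}(6\rho R^{-2/5})^t$. Thus

$$G(hR^{2/5}/\rho)\le\|\mu\|\,R^{2h}e^{6h}.\tag{6}$$

*Low rate.* Let $Z(X,\gamma)=\#\{I:\gamma\in E(X_I)\}$. Each $E(X_I)$ is a union of cells of $X$. Hence $Z$ depends on $\gamma$ only through its trace $y$, and

$$\sum_I|\mu(E(X_I))|\le\sum_y|\mu_X(y)|\,Z(X,y).$$

By the Cauchy-Schwarz inequality,

$$G(\nu)^2\le D_\nu(\mu)\sum_\gamma|\mu(\gamma)|\,\mathbb E\,Z(X,\gamma)^2 .$$

Condition on $N$ and reveal the points in order. The event $\gamma\in E(X_I)\cap E(X_{I'})$ requires each point indexed by $I\cup I'$ to fall in a set determined by the earlier points. By (5), this set has measure at most $5\rho$. Therefore

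$$\mathbb E\,Z(X,\gamma)^2\le\mathbb E\sum_{I,I'}(5\rho)^{|I\cup I'|}=\mathbb E(1+15\rho)^N=e^{15\rho\nu}.$$

Taking $\nu=h/\rho$, we get

$$G(h/\rho)\le e^{15h/2}\,\|\mu\|^{1/2}D_{h/\rho}(\mu)^{1/2}.\tag{7}$$

*Interpolation.* The coefficients of $G$ are nonnegative, so the Cauchy-Schwarz inequality gives

$$G(hR^{1/5}/\rho)^2\le G(h/\rho)\,G(hR^{2/5}/\rho).$$

We conclude with (6), (7) and $D_\nu(\mu)\le G(2\nu)$. ∎

We now remove the restriction to a ball, by using a second sample to locate the set.

**Lemma 6.5.** Let $R\ge e^9$, $\rho=R\eta$ and $v\ge1$. Then

$$D_{hR^{1/5}/(2\rho)}(f)^4\le R^{8h}\Big(D_{(4v+1)h/\rho}(f)+2e^{-(v-1)h}\Big).$$

*Proof.* Let $X'$ be a sample of rate $4vh/\rho$. For each trace $y$ on $X'$, let $f^y$ be the restriction of $f$ to the corresponding cell. Let $\mu^y$ be the restriction of $f^y$ to the sets within $\rho$ of $\hat\zeta(X',y)$. By (3),

$$\beta:=\mathbb E\sum_y\|f^y-\mu^y\|\le2e^{-(v-1)h}\le2 .$$

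Concatenating independent samples adds their rates. Hence $\mathbb E\sum_yD_{h/\rho}(f^y)=D_{(4v+1)h/\rho}(f)$, and

$$\mathbb E\sum_yD_{h/\rho}(\mu^y)\le A:=D_{(4v+1)h/\rho}(f)+\beta .$$

Apply Lemma 6.4 to each $\mu^y$. Since $\sum_y\|\mu^y\|\le2$, the triangle inequality and Hölder's inequality give

$$D_{hR^{1/5}/(2\rho)}(f)\le\beta+e^{7h}R^h\,\mathbb E\sum_y\|\mu^y\|^{3/4}D_{h/\rho}(\mu^y)^{1/4}\le\beta+e^{7h}R^h\,2^{3/4}A^{1/4}.$$

Since $\beta\le2^{3/4}A^{1/4}$ and $2^{7/4}e^{7h}\le e^{9h}\le R^h$, the right side is at most $R^{2h}A^{1/4}$. ∎

*Proof of Theorem 3.1.* Let $a=6^{1/10}$, so that $1<a<6/5$. Fix an absolute constant $r_0\ge18$ such that

$$20r^{10}+13\le e^{(6/5-a)r}\quad\text{for all }r\ge r_0.\tag{8}$$

Take $c=e^{-r_0}/48$, $\eta=c\varepsilon$ and $h=H(\eta)+\log(1/\eta)$. Define the nonincreasing function

$$\Phi(r)=D_{he^{-r}/\eta}(f).$$

We show by induction that

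$$\Phi(r)\ge e^{-hr^{10}}\quad\text{for }r=r_0,\ ar_0,\ a^2r_0,\dots\tag{9}$$

At the rate $\nu=he^{-r_0}/\eta$, we have $8\eta+16h/\nu\le24e^{r_0}\eta=\varepsilon/2$. Then (1) and (4) give $\Phi(r_0)\ge\varepsilon/2\ge\eta\ge e^{-h}$. This proves (9) at $r_0$.

Assume that (9) holds at $r$. Apply Lemma 6.5 with $R=e^{6r/5}$ and $v=5r^{10}+3$.

- The rate on the left is $he^{-24r/25}/(2\eta)$. It is at least $he^{-r}/\eta$, because $r\ge18$.
- The rate on the right is $(20r^{10}+13)he^{-6r/5}/\eta$. It is at most $he^{-ar}/\eta$, by (8).

Therefore

$$\Phi(r)^4\le e^{48hr/5}\Big(\Phi(ar)+2e^{-(5r^{10}+2)h}\Big).$$

Since $4r^{10}+48r/5\le5r^{10}$, we obtain

$$\Phi(ar)\ge(1-2e^{-2})\,e^{-5hr^{10}}\ge e^{-6hr^{10}}=e^{-h(ar)^{10}}.$$

This proves (9).

Let $r$ be the first term of the sequence that is at least $\log(1/\eta)$. Since $r_0<\log(1/\eta)$, we have $r\le a\log(1/\eta)$. Hence

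$$D_h(f)\ge\Phi(r)\ge\exp\big(-6h\log^{10}(1/\eta)\big)=e^{-6\Lambda}.$$

Lemma 6.1, with $\nu=h$ and $L=6\Lambda$, gives both assertions. ∎

### 6.3 Proof of Proposition 2.1

A maximal subset of $\mathcal C$ with mutual distances greater than $\varepsilon$ is an $\varepsilon$-net. So there is an even number $M\ge e^{H(\varepsilon)}/2$ of members with such distances. If $H(\varepsilon)=\infty$, then $M$ can be arbitrarily large.

Group these sets in pairs. Independently in each pair, assign one set at random to $P$ and the other to $Q$, each with mass $2/M$. Then $W(P,Q)\ge\varepsilon$ for every assignment. The cross terms of the squared MMD have mean zero, so

$$\mathbb E\operatorname{MMD}_k(P,Q)^2=\frac4{M^2}\sum_{\text{pairs}}\|k(\gamma,\cdot)-k(\gamma',\cdot)\|^2\le\frac8M\le16e^{-H(\varepsilon)},$$

where the norm is that of the reproducing kernel Hilbert space, and the last inequality is replaced by $M\to\infty$ if $H(\varepsilon)=\infty$. Some assignment has a squared MMD at most this mean. ∎

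### 6.4 Proof of Proposition 3.1

The lower ends of the brackets form an $\eta$-net. With $\nu=h/\eta$, (1) and (4) give $D_\nu(f)\ge\varepsilon/2$.

The number of sample points in a given gap $\zeta^+\setminus\zeta^-$ is Poisson with mean at most $h$. It exceeds $4h$ with probability at most $e^{(e-1)h-4h}\le e^{-2h}$. Outside an event of probability $e^{-h}\le\eta$, the class therefore has at most $e^h2^{4h}\le2^q$ traces on the sample, where $q=\lceil6h\rceil$.

Fix such a sample $x$. For each trace occurring in the support of $f$, choose one set with this trace as an expert. Use the learner that predicts by majority among the remaining experts and, when a point is appended, deletes those that agree with its prediction there. No expert remains after $q+1$ points. On the other hand, if a set of the support belongs to $E(x_I)$, its expert survives along $x_I$. Thus $f(E(x_I))=0$ for $|I|>q$.

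Since $E(x_I)$ is a cell of $x_I$, Lemma 6.3 gives

$$\|f_x\|\le\sum_{|I|\le q}2^{|I|}\|f_{x_I}\|.$$

The right side no longer involves the learner. Taking expectations,

$$\frac\varepsilon2\le2\eta+\sum_{t\le q}\frac{(2\nu)^t}{t!}T_t(f)\le2\eta+e\,(2\nu)^q\,T_q(f).$$

Hence $T_q(f)\ge\eta(2h/\eta)^{-q}$, and (2) concludes. ∎

### 6.5 Proof of Theorem 3.2

*i.* Let $P_\Gamma$ be the law of $\Gamma$, and put

$$P_t=P_\Gamma+\mathbb E[(\mathbb 1_{U\le t}-t)\mathbb 1_{\Gamma\in\cdot}].$$

Each $P_t$ is a law on $\mathcal C$, since $1+\mathbb 1_{U\le t}-t$ is nonnegative with mean one. By Fubini's theorem,

$$\operatorname{HSIC}(U,\Gamma)=\int_0^1\operatorname{MMD}(P_t,P_\Gamma)^2\,dt .$$

Choose $t_0$ and $\phi$ such that $F(t)=\operatorname{Cov}(\mathbb 1_{U\le t},\phi(\Gamma))$ satisfies $|F(t_0)|\ge3\varepsilon/4$. The function $F$ vanishes at $0$ and $1$. It is $1$-Lipschitz, because $|\phi(\Gamma)-\mathbb E\phi(\Gamma)|\le1$. So $W(P_t,P_\Gamma)\ge|F(t)|\ge\varepsilon/2$ on a subinterval of $[0,1]$ of length $\varepsilon/2$. This gives the first inequality. The second follows from Theorem 3.1 and $\varepsilon/2\ge e^{-\Lambda}$.

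*ii.* Let $b$ be the last lower bound in i. Reject independence when the estimator exceeds $b/2$. For $n=m$, Markov's inequality applied to the squared error bounds both error probabilities by $C_\tau/(nb^2)$. It suffices to take $n$ of order $b^{-2}$.

*iii.* Use the $M\ge e^{H(4\varepsilon)}/2$ sets and the random laws $P,Q$ of Section 6.3, at scale $4\varepsilon$. Under the null hypothesis, let $\Gamma$ be uniform on these sets and independent of $U$. Under the alternative, let $\Gamma$ have law $P$ when $U\le1/2$ and law $Q$ otherwise. Taking $t=1/2$ and letting $\phi$ be the distance to the support of $Q$ shows that $\mathcal I\ge\varepsilon$.

In both cases, the pair containing $\Gamma$ is uniform and independent of $U$. If no pair occurs twice, the alternative averaged over the assignments gives the same law to the observations as the null. A repetition has probability at most $n^2/M$. The test therefore needs $n^2/M\ge0.9$, which gives the claim. ∎

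### 6.6 Proofs of Propositions 4.1 to 4.3

The laws with small MMD all come from one construction.

**Lemma 6.6.** Let $\gamma_0,B_1,\dots,B_J$ be disjoint sets, with $b_j=\lambda(B_j)$. Suppose that $\mathcal C$ contains $\gamma_0\cup\bigcup_{j:z_j=1}B_j$ for every $z\in\{0,1\}^J$.

- i. There are laws on $\mathcal C$ with $W\ge\min_jb_j$ and $\operatorname{MMD}^2\le4\prod_j(\tau b_j/2)$.
- ii. Suppose that all $b_j$ equal $b\le2/\tau$ and that $J$ is large enough. There are laws on $\mathcal C$ with $W\ge bJ/10$, $\operatorname{MMD}^2\le2^{J+2}(\tau b/2)^{J/10}$, and $T_n(P-Q)=0$ for $n<J/10$.

*Proof.* Identify these sets with the strings $z$. Put $q_j=(1-e^{-\tau b_j})/2\le\tau b_j/2$. The kernel equals $\prod_j(1-q_j+q_j(-1)^{z_j+z'_j})$. With $\hat f(S)=\sum_zf(z)(-1)^{\sum_{j\in S}z_j}$, expanding the product gives

$$\operatorname{MMD}^2\le\sum_{S\subset\{1,\dots,J\}}\hat f(S)^2\prod_{j\in S}q_j .$$

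For i, take the uniform laws on the strings of even and of odd weight. The only nonzero coefficient is $\hat f(\{1,\dots,J\})=2$.

For ii, a Hamming ball of radius $J/10$ has at most $2^{0.47J}$ elements. By the Gilbert-Varshamov bound, there is a linear code $V^\perp\subset\mathbb F_2^J$ of dimension at least $J/2$ whose nonzero words have weight at least $J/10$. Its dual $V$ has at most $2^{J/2}$ elements, so some string $z^*$ is farther than $J/10$ from $V$. Take the uniform laws on $V$ and on $z^*+V$. Their supports are at distance at least $bJ/10$. Moreover, $|\hat f|\le2$ and $\hat f$ vanishes outside $V^\perp\setminus\{0\}$, which gives the bound on the MMD. A trace on $n$ points depends on at most $n$ coordinates of $z$, which gives the last claim. ∎

*Proof of Proposition 4.1.* For i, take $\eta=(\varepsilon/80)^5$ and $h=H(\eta)+\log(1/\eta)$. A grid of $[0,1]^p$ shows that $h\le(p+1)\log(1/\eta)+O(1)$. Let $\nu=h\eta^{-1/5}/2=40h/\varepsilon$. By (1) and (4), $D_\nu(f)\ge\varepsilon/2\ge e^{-h}$.

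Lemma 6.4 applies to $f$ with $\rho=1$ and $R=1/\eta$. Since $\log(1/\eta)>21$, it gives

$$D_h(f)\ge\tfrac18e^{-32h}\eta^{4h}\ge\eta^{6h}.$$

Apply Lemma 6.1 at rate $h$ with $L=6h\log(1/\eta)$. The ratio $\log L/\log(L/h)$ tends to $2$ as $\varepsilon\to0$, and i follows.

For ii and iii, choose two smooth functions with values in $[0,1]$:

- $\chi$ is nonzero and has compact support in $(1,2)$;
- $\psi$ has period $4$, and equals $0$ on $[0,1]$ and $1$ on $[2,3]$.

Define

$$g(x,u)=x_2-\frac12-\sum_{i=1}^p\sum_{j\ge1}\alpha_j\,\psi(4^ju_i)\,\chi\big(2^j(px_1-i+1)\big).$$

The bumps in $x_1$ have disjoint supports. The derivatives of order at most $s$ of the terms of index $j$ are $O(\alpha_j4^{sj})$. So $g$ is $C^s$ for $\alpha_j=4^{-(s+1)j}$, and $C^\infty$ for $\alpha_j=4^{-j^2}$. In both cases $\Gamma(u)$ is the hypograph of a function that is uniformly Lipschitz in $u$.

Given bits $z_{ij}$ for $i\le p$ and $j\le J$, put $u_i=\sum_{j\le J}2z_{ij}4^{-j}$. Then $\psi(4^ju_i)$ equals $z_{ij}$ for $j\le J$, and $0$ for $j>J$. Lemma 6.6 i therefore applies, with $pJ$ pieces of measures $b_{ij}=\kappa\alpha_j2^{-j}$, where $\kappa=p^{-1}\int\chi$.

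For $\alpha_j=4^{-(s+1)j}$, take the largest $J$ with $b_{1J}\ge\varepsilon$. Then $J=\log(1/\varepsilon)/((2s+3)\log2)+O(1)$, and

$$\log\frac1{\operatorname{MMD}}\ge\frac{p(2s+3)\log2}4J^2-O(J)=\frac{(1+o(1))\,p\log^2(1/\varepsilon)}{4(2s+3)\log2}.$$

Since $4\log2<3$, this proves ii. For $\alpha_j=4^{-j^2}$, we get $\log(1/W)=O(J^2)$ and $\log(1/\operatorname{MMD})\gtrsim J^3$, which proves iii. ∎

*Proof of Proposition 4.2.* Convex subsets of a bounded set in $\mathbb R^d$ satisfy $H_{[\,]}(\eta)=O(\eta^{-(d-1)/2})$ (van der Vaart and Wellner, 1996, Corollary 2.7.9). Proposition 3.1 gives the upper bound.

For small $\theta$, choose $J\asymp\theta^{1-d}$ unit vectors $e_j$ at mutual angles at least $2\theta$. The caps $B_j=\{x\in\mathcal X:\langle x,e_j\rangle>\cos\theta\}$ are disjoint and have the same measure $b\asymp\theta^{d+1}$. Removing any family of them from the ball leaves a closed convex set. Lemma 6.6 ii gives $W\gtrsim\theta^2$ and $\log(1/\operatorname{MMD})\gtrsim\theta^{1-d}\log(1/\theta)$. Take $\theta$ to be a large constant times $\sqrt\varepsilon$. ∎

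*Proof of Proposition 4.3.* We use the Poincaré inequality for functions of bounded variation (Ambrosio et al., 2000) in the following form. If $B$ is an open box with sides between $\theta$ and $2\theta$, then

$$\min\{\lambda(B\cap\gamma),\lambda(B\setminus\gamma)\}\le C_d\,\theta\operatorname{Per}(\gamma;B).$$

Divide $\mathcal X$ into cubes of side $\theta$, where $1/\theta$ is an integer. Select the cubes of which $\gamma$ fills more than half. Their union is within $C_dK\theta$ of $\gamma$.

If two cubes share a face and only one is selected, then $\gamma$ and its complement each have measure at least $\theta^d/2$ in the box they form. This box therefore carries perimeter at least $\theta^{d-1}/(2C_d)$. Each point lies in at most $2d$ such boxes, so there are $O(\theta^{1-d})$ such faces, among at most $d\theta^{-d}$ interior faces. These faces and the status of one cube determine the union. Hence $H(\eta)=O(\eta^{1-d}\log(1/\eta))$, and Theorem 3.1 gives the upper bound.

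For the lower bound, let $\theta$ be small and take $J=\lfloor K\theta^{1-d}/(2d)\rfloor$ disjoint cubes of side $\theta$. All their unions belong to $\mathcal C$. Lemma 6.6 ii gives $W\gtrsim\theta$ and $\log(1/\operatorname{MMD})\gtrsim\theta^{1-d}\log(1/\theta)$. Take $\theta$ to be a large constant times $\varepsilon$. ∎
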